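\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Identification in panel vector autoregressions with external instruments: a proof by one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of Pala's theorem that the impact response of an externally instrumented panel vector autoregression equals the $\mu$-LATE, the average of unit-level effects weighted by first-stage responses. The impact response, the two-stage least squares coefficient and the $\mu$-LATE are each the root of a linear equation, and one conditional expectation shows that the three equations coincide. The proof uses neither the Frisch-Waugh-Lovell theorem nor a bias decomposition. It also weakens a condition on the controls that the original proof uses but its statement omits, and an example shows that such a condition is needed.
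\end{abstract}

\section{Introduction}

Panel vector autoregressions (PVARs) describe how a policy shock spreads over time in a population of regions or firms. With an external instrument, the response of an outcome on impact is a ratio of two covariances between the instrument and the innovations \citep{SW2018}. If the policy affects units differently, it is not obvious which effect this ratio measures. The main identification theorem of \citet[Theorem~2]{Pala} answers the question in the framework of \citet{IA}. Under linearity, exclusion, independence, monotonicity and relevance, the ratio equals $\E[\theta\pi]/\E[\pi]$, where $\theta$ is the effect of the policy on the outcome and $\pi$ is the effect of the instrument on the policy. Pala calls this quantity the $\mu$-LATE.

The original proof has three stages. First, the Frisch-Waugh-Lovell theorem converts the two-stage least squares (2SLS) coefficient into a ratio. Second, a separate theorem expands the numerator and the denominator and rearranges their quotient into a weighted average plus a bias. Third, four conditional moments are evaluated, two to remove the bias and two to simplify the weights.

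I avoid manipulating the ratio. Take a trial value $b$ of the effect, and subtract $b$ times the policy innovation from the outcome innovation. With the past and the potential outcomes held fixed, what remains is a straight line in the instrument with slope $\pi(\theta-b)$. Its moment with the instrument is therefore proportional to $\E[\pi(\theta-b)]$, which vanishes exactly at the $\mu$-LATE. This dispenses with the first two stages and reduces the third to one evaluation.

The argument draws on several strands of earlier work. First, without controls the formula $\E[\theta\pi]/\E[\pi]$ is a textbook result, obtained by expanding two covariances \citep[Appendix~13.2]{SWbook}; see also \citet{HV}, \citet{AGI} and \citet{HK}. Second, the closest proof with controls that I know is that of \citet{BH}, from whom I take the idea of conditioning on the unobserved effects together with the controls. They start from the partialled-out ratio, write its numerator and denominator with realized weights, and then replace those weights by their conditional means. Their instrumental variable result also allows nonlinear outcomes, through an integral representation. The proof below needs neither the partialled-out ratio nor the intermediate weights. \citet{Picchetti} likewise conditions on potential outcomes to obtain first-stage weights in panels. Third, working at a trial value $b$ is the device of \citet{AR}, which Pala uses for inference. None of these ingredients is new, and the theorem was already elementary. The contribution is to combine them so that no intermediate result is needed.

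Section~\ref{sec:framework} defines the estimands, Section~\ref{sec:assumptions} lists the hypotheses, Section~\ref{sec:identification} states the results, and Section~\ref{sec:conclusions} sums up. The proofs and two counterexamples are in the supplementary material.

As for notation, random variables $U$ and $V$ are orthogonal if $\E[UV]=0$, and relations between random variables hold almost surely. Expectations may refer to one unit and date or may pool them. When the assumptions are imposed for each unit and date separately, pooling means drawing $(i,t)$ at random and counting it as part of the conditioning information.

\section{Causal framework}\label{sec:framework}

For unit $i$ at date $t$, the vector $x_{it}=(W_{it},Y_{1,it},\dots,Y_{J,it})'$ contains a policy variable and $J$ outcomes, and $Z_{it}$ is a scalar instrument. Both have finite second moments. The PVAR is
\[
x_{it}=\alpha_i+\Phi x_{i,t-1}+\tilde x_{it},
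\]
with information set $\Omega_{it}=\{\alpha_i,x_{i,t-1}\}$. Let $\cH$ be the span of the regressors. The innovation $\tilde x_{it}=(\tilde W_{it},\tilde Y_{1,it},\dots,\tilde Y_{J,it})'$ is $x_{it}$ minus its orthogonal projection on $\cH$. I use only that $\cH$ is a closed linear space of square-integrable functions of $\Omega_{it}$, so further lags change nothing.

Write $Y_{j,it}(w)$ for outcome $j$ when the policy is set to $w$, and $W_{it}(z)$ for the policy when the instrument is set to $z$. Their slopes, introduced in Assumption~\ref{as:lin}, are $\theta_{j,it}$ and $\pi_{it}$. The theorem compares three numbers.

\begin{defn}[Estimands]\label{def:estimands}
Fix an outcome $j$.
\begin{enumerate}
\item[(i)] The \emph{impact response} is $\Gamma_j/\Gamma_W$, where $\Gamma_j=\E[Z_{it}\tilde Y_{j,it}]$ and $\Gamma_W=\E[Z_{it}\tilde W_{it}]$. (Pala writes $\Gamma_1$ for $\Gamma_W$.)
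\item[(ii)] The \emph{2SLS coefficient} $\beta_j^{IV}$ is the value of $b$ that solves the normal equations: for some $h\in\cH$, the residual $Y_{j,it}-bW_{it}-h$ is orthogonal to $\cH$ and to $Z_{it}$.\footnote{This is the usual description of just-identified 2SLS. To match it with the two regressions, let $\hat W$ be the projection of $W$ on the span of $Z$ and $\cH$. If $\Gamma_W\neq0$ then $\hat W\notin\cH$, so $\hat W$ and $\cH$ have that same span. The second stage makes $Y_j-b\hat W-h$ orthogonal to it, and $W-\hat W$ is already orthogonal to it.}
\item[(iii)] $\mu\text{-LATE}_j=\E[\theta_{j,it}\pi_{it}]/\E[\pi_{it}]$.
\end{enumerate}
\end{defn}

\section{Assumptions}\label{sec:assumptions}

The four causal assumptions are those of \citet{Pala}, with the same numbers.

\begin{assumption}[Linearity and exclusion]\label{as:lin}
The potential outcomes are lines with random intercepts and slopes,
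\[
Y_{j,it}(w)=Y_{j,it}(0)+\theta_{j,it}w,\qquad W_{it}(z)=W_{it}(0)+\pi_{it}z.
\]
One observes $W_{it}=W_{it}(Z_{it})$ and $Y_{j,it}=Y_{j,it}(W_{it})$.
\end{assumption}

Composing the two lines makes the outcome a line in the instrument, with slope $\theta_{j,it}\pi_{it}$.

\begin{assumption}[Independence]\label{as:ind}
Given $\Omega_{it}$, the instrument is independent of $(Y_{j,it}(0),W_{it}(0),\theta_{j,it},\pi_{it})$ for each $j$, and its conditional variance is a constant $\sigma_Z^2>0$.
\end{assumption}

Adding these intercepts and slopes to the information set thus leaves the conditional law of the instrument unchanged. In particular, its conditional mean remains $\mu_{Z,it}=\E[Z_{it}\mid\Omega_{it}]$.

\begin{assumption}[Monotonicity]\label{as:mon}
The slopes $\pi_{it}$ are all nonnegative or all nonpositive.
\end{assumption}

\begin{assumption}[Relevance]\label{as:rel}
$\E[\pi_{it}\mid\Omega_{it}]\neq0$.
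\end{assumption}

Finally, the innovations must be orthogonal to the predictable part of the instrument:
\begin{equation}
\E[\mu_{Z,it}\,\tilde x_{it}]=0.\tag{P}\label{eq:P}
\end{equation}
Condition~\eqref{eq:P} costs nothing relative to the original result. If projecting on $\Omega_{it}$ means taking the conditional expectation, it holds automatically. If the projection is linear, Pala's proof invokes Assumption~6(i) of that paper, which makes both $\E[Z_{it}\mid\Omega_{it}]$ and $\E[x_{it}\mid\Omega_{it}]$ linear in the regressors. Either half alone gives~\eqref{eq:P}: the first because $\mu_{Z,it}\in\cH$, the second because $\E[\tilde x_{it}\mid\Omega_{it}]=0$. Section~\ref{sec:additional} shows that with linear projections the theorem is false under Assumptions~\ref{as:lin} to~\ref{as:rel} alone. Conditions of this kind are familiar for 2SLS with covariates \citep{VD,BBMT,BH}.

\section{Identification}\label{sec:identification}

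Pala's theorem also asserts that three bias terms vanish. Suppressing $(i,t)$, they are
\begin{gather*}
B_W=\E\bigl[(Z-\mu_Z)(W(0)+\pi\mu_Z)\bigr],\\
B_j=\E\bigl[(Z-\mu_Z)(Y_j(0)+\theta_jW(0)+\theta_j\pi\mu_Z)\bigr],\\
\Delta_j=\frac{B_j-\E[\omega\theta_j]B_W}{\E[\pi(Z-\mu_Z)^2]+B_W},
\qquad\text{where}\quad
\omega=\frac{\pi(Z-\mu_Z)^2}{\E[\pi(Z-\mu_Z)^2]}.
\end{gather*}
I define them in order to state the theorem in full. They play no part in identifying the $\mu$-LATE.

\begin{thm}[Pala's Theorem 2]\label{thm:main}
Let Assumptions~\ref{as:lin} to~\ref{as:rel} and condition~\eqref{eq:P} hold. For every $j$, the three estimands are well defined and
\[
\beta_j^{IV}=\frac{\Gamma_j}{\Gamma_W}=\mu\text{-LATE}_j .
\]
The weights $\pi_{it}/\E[\pi_{it}]$ are nonnegative, and $B_j=B_W=\Delta_j=0$.
\end{thm}

The proof, given in Section~\ref{sec:proofs}, rests on the identity
\begin{equation}
\Gamma_j-b\,\Gamma_W\;=\;\E\bigl[Z(\tilde Y_j-b\tilde W)\bigr]\;=\;\sigma_Z^2\,\E\bigl[\pi(\theta_j-b)\bigr],\qquad b\in\mathbb R.\label{eq:key}
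\end{equation}
From left to right, its three members vanish at the impact response, at the 2SLS coefficient and at the $\mu$-LATE.

Like the original, Theorem~\ref{thm:main} concerns population quantities. The link between the first two members of~\eqref{eq:key} and their roots is linear algebra, so it also holds with sample averages and sample residuals. The sample 2SLS coefficient is therefore $\sum Z_{it}\tilde Y_{j,it}/\sum Z_{it}\tilde W_{it}$ whenever the denominator is nonzero. Since $\Gamma_W\neq0$, it converges to the $\mu$-LATE whenever the two sample moments converge to $\Gamma_j$ and $\Gamma_W$. Pala takes that law of large numbers from a separate regularity assumption.

The decomposition on which the original proof depends is no longer needed. It remains informative when independence fails, and the same trial value gives it directly.

\begin{prop}[Pala's Theorem 1]\label{prop:decomp}
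Let Assumption~\ref{as:lin} and condition~\eqref{eq:P} hold, with the expectations in $\Delta_j$ finite, $\E[\pi(Z-\mu_Z)^2]\neq0$ and $\Gamma_W\neq0$. Then $\beta_j^{IV}=\E[\omega\theta_j]+\Delta_j$.
\end{prop}

After the theorem, and outside its statement, \citet{Pala} also gives a weighting formula for shift-share instruments with period effects. I do not claim that formula, and Section~\ref{sec:additional} shows that it can fail.

\section{Conclusions}\label{sec:conclusions}

Up to a positive constant, the moment condition that defines the impact response of an instrumented PVAR is the equation that defines the mean of $\theta$ with weights $\pi$. This observation proves Pala's identification theorem using only second moments of the observed variables. The results of that paper on longer horizons and on confidence sets rest on additional assumptions and are not revisited here.

\clearpage
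\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

Section~\ref{sec:proofs} proves the two results, and Section~\ref{sec:additional} gives the counterexamples. In the proofs I fix an outcome, drop the subscripts $i,t,j$ from random variables, and write $\mu=\mu_Z$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cG$ be the $\sigma$-field generated by $\Omega$ and $(Y(0),W(0),\theta,\pi)$. By Assumption~\ref{as:ind}, $Z$ has mean $\mu$ and variance $\sigma_Z^2$ given $\cG$. So if $V=a+cZ$ is square integrable and $a,c$ are $\cG$-measurable, then $\E[(Z-\mu)V\mid\cG]=\sigma_Z^2c$, and
\begin{equation}
\E[(Z-\mu)V]=\sigma_Z^2\,\E[c].\label{eq:slope}
\end{equation}

Apply this to $u_b=\tilde Y-b\tilde W$. It differs from $Y-bW$ by a function of $\Omega$, so its slope is $c=\pi(\theta-b)$ by Assumption~\ref{as:lin}. Since $\E[\mu u_b]=0$ by~\eqref{eq:P},
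\[
\Gamma_j-b\,\Gamma_W=\E[Zu_b]=\sigma_Z^2\,\E[\pi(\theta-b)]\qquad\text{for every }b.
\]
By Assumptions~\ref{as:mon} and~\ref{as:rel}, $\pi$ has one sign and is not almost surely zero. Hence $\E[\pi]\neq0$, $\pi/\E[\pi]\geq0$, and the displayed function of $b$ has exactly one root. On the right, that root is $\mu\text{-LATE}_j$. On the left, it is $\Gamma_j/\Gamma_W$. In the middle, it is $\beta_j^{IV}$, because $u_b$ is the only residual $Y-bW-h$ with $h\in\cH$ that is orthogonal to $\cH$.

Finally, $B_j$ and $B_W$ are instances of~\eqref{eq:slope} with $c=0$. They vanish, and so does $\Delta_j$.
\end{proof}

\noindent\emph{Integrability.} No moment condition on the intercepts or slopes is hidden in the proof. The conditional identity before~\eqref{eq:slope} holds on each $\cG$-measurable event $\{|a|+|c|\leq n\}$, hence almost surely. Because $(Z-\mu)V$ is integrable, so is $c$, and taking $b=0,1$ covers $\theta\pi$ and $\pi$. The factors multiplying $Z-\mu$ in $B_W$ and $B_j$ are $\E[W\mid\cG]$ and $\E[Y\mid\cG]$, so they are square integrable. So are the remainders $W-\E[W\mid\cG]=\pi(Z-\mu)$ and $Y-\E[Y\mid\cG]=\theta\pi(Z-\mu)$. Every expectation in $\Delta_j$ is therefore finite, and by~\eqref{eq:slope} the denominators of $\omega$ and $\Delta_j$ both equal $\sigma_Z^2\E[\pi]\neq0$.

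\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
The variable $Z-\mu$ is orthogonal to $\cH$. Condition~\eqref{eq:P} and Assumption~\ref{as:lin} thus give, for every $b$,
\[
\Gamma_j-b\,\Gamma_W=\E[(Z-\mu)(Y-bW)]=B_j-bB_W+\E[\pi(Z-\mu)^2(\theta-b)].
\]
As before, the root of the left side is $\beta_j^{IV}$. Comparing coefficients of $b$ shows that $\Gamma_W$ is the denominator of $\Delta_j$. Set $b=\E[\omega\theta]$, which makes the last term zero, and divide by $\Gamma_W$.
\end{proof}

\section{Additional results}\label{sec:additional}

The two examples mark the limits of Theorem~\ref{thm:main}. Neither is used in its proof.

\paragraph{Condition~\eqref{eq:P} cannot be dropped.}
For each unit, let $e_t$ and $v_t$, $t\in\mathbb Z$, be independent standard normal variables, put $q_t=e_{t-1}^2-1$, and set
\[
Z_t=q_t+e_t,\qquad W_t(z)=z-q_t,\qquad Y_t(w)=q_t+v_t .
\]
Then $\pi=1$, $\theta=0$ and $W_t=e_t$, so $q_t$ is a function of the lagged policy. Given $\Omega_t$, the instrument varies only with $e_t$ and the intercepts only with $v_t$. Assumptions~\ref{as:lin} to~\ref{as:rel} hold with $\sigma_Z^2=1$, and the $\mu$-LATE is zero.

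Both $W_t$ and $Y_t$ are orthogonal to the regressors $(1,W_{t-1},Y_{t-1})$, because $\E[q_t]=\E[q_te_{t-1}]=0$ and $q_t$ is independent of $Y_{t-1}$. The linear PVAR therefore has $\alpha=0$, $\Phi=0$ and $\tilde x_t=x_t$. Its impact response is
\[
\frac{\E[(q_t+e_t)(q_t+v_t)]}{\E[(q_t+e_t)e_t]}=\frac{\E[q_t^2]}{\E[e_t^2]}=2\neq0 .
\]

\paragraph{Shift-share instruments with period effects.}
For $Z_{it}=s_ig_t$, the discussion following Pala's theorem assigns unit $i$ a weight proportional to $(s_i-\bar s)^2\pi_{it}$, where $\bar s$ is the mean exposure. Take two units with $(s_1,s_2)=(1,2)$, first-stage slopes equal to one, and effects $(\theta_1,\theta_2)=(1,0)$. Let the shifts $g_t$ and all intercepts be independent standard normal variables. Those weights are equal, so they give the value $1/2$.

With two units, removing period effects amounts to subtracting the first unit from the second. The differences are independent over time, so the lags have zero coefficients. The difference in instruments is $g_t$. Up to terms independent of $g_t$, the difference in policies is $g_t$ and the difference in outcomes is $-g_t$. The impact response is therefore $-1$. \citet{dCL} study related negative weights in panel shift-share regressions. The example does not conflict with Theorem~\ref{thm:main}, because period effects depend on current data and are not functions of $\Omega_{it}$.

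\end{document}
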